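# Motif Multiplicity in Ranked Lists: The Multi-dimensional mHG p-value Is #P-Hard but Can Be Approximated in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Testing for enrichment at the top of a ranked list is a basic task in the analysis of genomic data. The multi-dimensional minimum hypergeometric (mHG) score of Eden, Lipson, Yogev and Yakhini does this without a fixed cutoff, and takes into account how many copies of a motif each sequence contains. The known algorithm for its p-value is exponential in the number of multiplicity classes. We determine whether this cost can be avoided.

We obtain the following results. (i) Under the uniform null distribution on rankings, a randomized algorithm estimates the p-value to relative error ε in time polynomial in the input length and 1/ε. This holds for any number of classes and for arbitrarily small p-values. (ii) The same holds for the p-value of the best motif in an explicitly listed motif space. (iii) Computing the p-value of a given occurrence vector exactly is #P-hard when the number of classes is part of the input. (iv) If sequences are permuted only within strata, such as length classes, and the numbers of strata and of multiplicity classes are unrestricted, then it is NP-complete to decide whether a given score threshold is reached with positive probability.

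## 2 Abbreviations

- mHG, minimum hypergeometric;
- DRIM, discovery of rank imbalanced motifs;
- FPRAS, fully polynomial randomized approximation scheme.

## 3 Introduction

### 3.1 Background

This study concerns the significance of a motif whose occurrences concentrate at the top of a ranked list of sequences. The task is:

*Given the number of copies of a motif in each of N ranked sequences, find the probability that a random ranking would show at least as much enrichment at its best cutoff.*

When only presence or absence is recorded, Eden et al. [1, 2] measure enrichment by the smallest hypergeometric tail over all cutoffs. They compute the exact p-value of this score by counting paths in a two-dimensional grid. The binary test was later applied to gene ontology analysis [3] and extended to restricted cutoffs [4] and to pairs of ranked lists [5].

To account for multiplicity, they label each sequence with a number in {0, …, k} and minimize a multivariate hypergeometric tail. The extra information matters. Of 31 previously known motifs recovered by their software DRIM, the binary version recovered only 23 [1, Section 5.5.3]. However, the grid now has k+1 dimensions. Its size is of order N^{k+1} for fixed k and can be exponential in N when k grows. DRIM therefore distinguishes only between zero, one, and at least two copies [1, Section 4.5.1].

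### 3.2 Open challenges in assessing motif multiplicity

For binary labels, the p-value of a score p lies between p and Bp, where B is the number of sequences containing the motif [1, Theorem 7.1]. With many classes, the p-value can exceed p by a factor exponential in B (Section 7.1), so the score alone is a poor guide. Direct simulation does not help either, since its cost is inversely proportional to the p-value. This leaves four questions:

**(q1)** Can the p-value be found efficiently, with guaranteed relative accuracy, when multiplicities are not truncated?

**(q2)** Can the search over many dependent motifs be accounted for with the same accuracy, instead of by a Bonferroni bound?

**(q3)** Is there an efficient exact algorithm?

**(q4)** Do the answers survive a correction for sequence length? Length bias led to the exclusion of about two fifths of the yeast experiments in [1].

### 3.3 The flexible cutoff helps the computation

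The rejection region is a union of events, one for each cutoff, which suggests the sampling method of Karp, Luby and Madras [6]. That method requires the probability of each event and a way to sample from it. Here a single event is already difficult. It is a level set of a multivariate tail, which is not a sum or product of one term per class.

We approximate the tail by such a product, losing a polynomial factor. An error in a statistic can in general change its p-value by far more than that factor. Our main observation is that the freedom to move the cutoff prevents this. A configuration that narrowly misses significance becomes significant when its motif occurrences are moved closer to the top, and its probability falls no faster than its tail does. The only configurations that cannot be repaired in this way are those that violate one exact product inequality, which can be imposed separately.

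### 3.4 Overview

Section 4 turns this observation into a small, explicit cover of the rejection region. Section 5 uses the cover to answer (q1) and (q2) positively, and proves hardness results for (q3) and for the stratified version of (q4). The hardness proofs use only Section 4.1.

## 4 Materials and Methods

### 4.1 The multi-dimensional mHG score

There are N sequences. Of these, W ≥ 0 have label 0 and B_j ≥ 1 have label j, for 1 ≤ j ≤ k. Put B = B_1 + … + B_k, so that N = W + B and 1 ≤ k ≤ B. A sequence with a nonzero label is called *marked*. Unless stated otherwise, all N! rankings are equally likely.

A *profile* is an integer vector b = (b_1, …, b_k) with 0 ≤ b_j ≤ B_j. We write

$$|b|=\sum_j b_j,\qquad w(b)=\prod_j\binom{B_j}{b_j}.$$

Let X(n) be the profile that counts the labels among the top n sequences. The tail and the score of [1, Equations 6 and 7] are

$$H_n(b)=\operatorname{Prob}\big(X(n)\ge b\big),\qquad \operatorname{mHG}=\min_{1\le n\le n_{\max}}H_n(X(n)),\tag{1}$$

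where profiles are compared coordinatewise. The usual score has n_max = N, and smaller values give the partition-limited score. The quantity of interest is

$$\operatorname{pVal}(p)=\operatorname{Prob}(\operatorname{mHG}\le p).$$

We say that a prefix *rejects* if its tail is at most p. We assume that p is rational and 0 < p < 1, the other values being trivial.

The score itself is easy to compute. For a profile b with |b| = m, define

$$f_{j,r}(z)=\sum_{i=r}^{B_j}\binom{B_j}{i}z^i,\qquad F_b(z)=\prod_j f_{j,b_j}(z)=\sum_{i=m}^{B}c_i z^i .$$

Thus c_i counts the sets of i marked sequences whose profile is at least b. The marked sequences in the top n form a prescribed set of size i with probability

$$\kappa_n(i)=\binom{W}{n-i}\Big/\binom Nn .$$

Therefore

$$H_n(b)=\sum_{i=m}^B c_i\,\kappa_n(i),\qquad H_m(b)=w(b)\Big/\binom Nm .\tag{2}$$

Once κ is tabulated, one tail costs O(B²) operations. By (1), H_n(b) is nondecreasing in n and nonincreasing in b.

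### 4.2 Moving the cutoff

Let T_m be the rank of the mth marked sequence, and let Y_m be the profile of the first m marked sequences. The processes (T_m) and (Y_m) are independent.

Call a profile b with |b| = m *feasible* if

$$1\le m\le n_{\max}\quad\text{and}\quad w(b)\le p\binom Nm .\tag{3}$$

By (2), these are exactly the profiles that reject at some cutoff. For feasible b, let ν(b) be the largest n in [m, n_max] with H_n(b) ≤ p. Since the tail is nondecreasing in n,

$$\{\operatorname{mHG}\le p\}=\bigcup_{m=1}^B E_m,\qquad E_m=\{Y_m\text{ is feasible and }T_m\le\nu(Y_m)\}.\tag{4}$$

Define

$$u_n(b)=\operatorname{Prob}(Y_m=b,\ T_m\le n)=\frac{w(b)}{\binom Bm}\operatorname{Prob}(T_m\le n).$$

Then

$$\operatorname{Prob}(E_m)=\sum_{b\text{ feasible},\ |b|=m}u_{\nu(b)}(b).\tag{5}$$

**Lemma 4.1** *Let b be feasible, with |b| = m ≤ n ≤ n_max. If H_n(b) ≤ Cp for some C ≥ 1, then*

$$u_n(b)\le C(m+1)\,u_{\nu(b)}(b).$$

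**Proof:** We first show that H_n(b)/u_n(b) is nondecreasing in n for n ≥ m. Let M_n = |X(n)| and h_i = Prob(Y_i ≥ b). The sequence h_i is nondecreasing and vanishes for i < m. The events T_m ≤ n and M_n ≥ m coincide, so independence gives

$$\frac{H_n(b)}{u_n(b)}=\frac{\mathbb E\,[\,h_{M_n}\mid M_n\ge m\,]}{h_m}.\tag{6}$$

For n < n′ and i < i′, log-concavity of the binomial coefficients gives

$$\binom W{n-i'}\binom W{n'-i}\le\binom W{n-i}\binom W{n'-i'} .$$

Hence the law of M_n increases with n in the likelihood ratio order. This order is preserved by conditioning on M_n ≥ m, and it implies stochastic order. Thus (6) is nondecreasing.

Write ν = ν(b). If n ≤ ν, the lemma is immediate. Otherwise ν+1 ≤ n ≤ n_max, so H_{ν+1}(b) > p and

$$u_n(b)\le \frac{H_n(b)}{H_{\nu+1}(b)}\,u_{\nu+1}(b)\le C\,u_{\nu+1}(b).$$

Now condition on the set of the top ν+1 sequences, and suppose that it contains at least m marked ones. Fix m of them. The sequence at rank ν+1 is none of these with probability (ν+1−m)/(ν+1) ≥ 1/(m+1), and in that case T_m ≤ ν. Hence u_{ν+1}(b) ≤ (m+1)u_ν(b). ◇

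### 4.3 Approximating the tail by a product

For z > 0 and n ≥ m, put

$$D_{n,m}(z)=\max_{m\le i\le B}\kappa_n(i)z^{-i}.$$

We use the grid

$$Z=\{2^e(1+t/B):\ e,t\in\mathbb Z,\ |e|\le\lceil\log_2B\rceil,\ 0\le t<B\}.$$

It has B(2⌈log₂B⌉+1) points, all in [1/(2B), 4B]. For every z* in [1/B, B], it contains a point of [z*, (1+1/B)z*].

**Lemma 4.2** *Let 1 ≤ |b| = m ≤ n ≤ N. Then H_n(b) ≤ F_b(z)D_{n,m}(z) for all z > 0, and*

$$F_b(z)D_{n,m}(z)\le 3B\,H_n(b)\quad\text{for some }z\in Z.$$

**Proof:** The first inequality follows term by term from (2).

For the second, recall that convolution preserves log-concavity of nonnegative sequences without internal zeros [7]. Thus c_m, …, c_B is positive and log-concave. Each set counted by c_i, with i < B, extends to a set counted by c_{i+1}. Each set counted by c_{i+1}, with i ≥ m, contains one counted by c_i. A set has at most B one-element extensions or deletions, so

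$$1/B\le c_{i+1}/c_i\le B\qquad(m\le i<B).$$

The sequence κ = κ_n is also log-concave without internal zeros. Choose i in [m, B] to maximize c_iκ(i). The maximum is positive. Set

$$\alpha=\frac{c_{i-1}}{c_i},\quad \alpha'=\frac{c_i}{c_{i+1}},\quad \gamma=\frac{\kappa(i+1)}{\kappa(i)},\quad \gamma'=\frac{\kappa(i)}{\kappa(i-1)},$$

where γ′ may be infinite. If i = m, use α = 1/B and γ′ = ∞ instead. If i = B, use α′ = B and γ = 0 instead.

The properties above give 1/B ≤ α ≤ α′ ≤ B and γ ≤ γ′. Maximality gives α ≤ γ′ and γ ≤ α′. The intervals [α, α′] and [γ, γ′] therefore share a point z*.

By log-concavity, both c_r(z*)^r and κ(r)(z*)^{−r} are maximized over m ≤ r ≤ B at r = i. Since F_b has at most B terms,

$$F_b(z^*)D_{n,m}(z^*)\le B\,c_i\kappa(i)\le B\,H_n(b).$$

Round z* up to the grid. This does not increase D_{n,m}, and it multiplies F_b by at most (1+1/B)^B < 3. ◇

Next we round the factors of F_b. Put ρ = 1 + 1/k and

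$$a_{j,r}(z)=\lfloor\log_\rho f_{j,r}(z)\rfloor,\qquad a_z(b)=\sum_j a_{j,b_j}(z).$$

Since ρ^k < 3,

$$\rho^{a_z(b)}\le F_b(z)\le3\rho^{a_z(b)}.\tag{7}$$

For z in Z we have (2B)^{−B_j} ≤ f_{j,r}(z) ≤ (1+4B)^{B_j}. The partial sums defining a_z(b) therefore range over O(kB log 2B) integers.

### 4.4 How to impose feasibility efficiently

Lemma 4.1 applies only to feasible profiles, so we must control the total weight of the profiles admitted in error by any rounding of (3). We use the method of rounding cumulative weights, developed for counting knapsack solutions in [8].

**Lemma 4.3** *For each z in Z, one can construct a layered directed graph with O(k²B⁴ log 2B) edges and the following properties.*

*(i) The paths from the root to the last layer correspond one to one to the profiles. The path of b ends at a node (|b|, a_z(b), ŵ(b)), where ŵ(b) ≤ w(b).*

*(ii) For all m, a and x,*

$$\sum_{\substack{|b|=m,\ a_z(b)=a\\ \hat w(b)\le x}}w(b)\ \le\ 3\sum_{\substack{|b|=m,\ a_z(b)=a\\ w(b)\le x}}w(b).\tag{8}$$

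*The construction takes a number of operations within a logarithmic factor of the bound on the edges.*

**Proof:** Layer j represents the choices of b_1, …, b_j. Such a choice has weight $\prod_{i\le j}\binom{B_i}{b_i}$, and the *mass* of a node is the total weight of the choices leading to it. The root is (0, 0, 1) and has mass 1.

From a node (m, a, x) in layer j−1, draw an edge for each 0 ≤ r ≤ B_j to the provisional node

$$\Big(m+r,\ a+a_{j,r}(z),\ x\tbinom{B_j}{r}\Big).$$

Fix the first two coordinates, and let Γ(x) be the mass of the provisional nodes whose third coordinate is at most x. Take the smallest unprocessed third coordinate x, and merge into it every unprocessed x′ with Γ(x′) ≤ ρΓ(x). Repeat until all have been processed.

Merging only lowers third coordinates, which proves (i). It increases the cumulative mass at any point by a factor of at most ρ.

Between successive surviving nodes, Γ grows by a factor greater than ρ. Its nonzero values lie in [1, 2^B], so at most 1 + kB nodes survive for each (m, a). Each layer thus has O(k²B³ log 2B) nodes. Since Σ(B_j+1) ≤ 2B, the bound on the edges follows.

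Finally, let Γ_j(m, a, x) be the true cumulative mass after j classes, with no merging. It satisfies

$$\Gamma_j(m,a,x)=\sum_r\binom{B_j}{r}\,\Gamma_{j-1}\Big(m-r,\ a-a_{j,r}(z),\ x\big/\tbinom{B_j}{r}\Big).$$

The provisional cumulative masses arise from the preceding merged layer by the same nonnegative recursion. By induction, the merged cumulative masses in layer j are at most ρ^jΓ_j. Taking j = k gives (8). ◇

### 4.5 Covering the rejection region

For z in Z and integers m ≥ 1 and a, define

$$\hat n(z,m,a)=\max\{n\in[m,n_{\max}]:\ \rho^aD_{n,m}(z)\le3Bp\},$$

whenever this set is nonempty. In the graph for z, call a final node (m, a, x) *active* if n̂(z, m, a) is defined and $x\le p\binom Nm$. Let A_{z,m} be the event that the path of Y_m ends at an active node (m, a, x) and that T_m ≤ n̂(z, m, a).

**Theorem 4.4** *Every ranking with mHG ≤ p belongs to some A_{z,m}. Moreover, for every z in Z and 1 ≤ m ≤ B,*

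$$\operatorname{Prob}(A_{z,m})\le27B(B+1)\operatorname{pVal}(p).\tag{9}$$

**Proof:** Suppose that the ranking lies in E_m, and put b = Y_m. Apply Lemma 4.2 with n = ν(b). Together with (7), it gives a z in Z with

$$\rho^{a_z(b)}D_{\nu(b),m}(z)\le3Bp .$$

Thus n̂(z, m, a_z(b)) ≥ ν(b) ≥ T_m. Also $\hat w(b)\le w(b)\le p\binom Nm$, so the ranking lies in A_{z,m}. By (4), this proves the first statement.

For the second, fix z and m. Multiply (8), taken at $x=p\binom Nm$, by $\operatorname{Prob}(T_m\le\hat n(z,m,a))/\binom Bm$. Summing over the values of a for which n̂ is defined gives

$$\operatorname{Prob}(A_{z,m})\le3\sum_b u_{\hat n(z,m,a_z(b))}(b),$$

where b ranges over the feasible profiles of size m for which n̂ is defined. For each of them, Lemma 4.2 and (7) give

$$H_{\hat n}(b)\le F_b(z)D_{\hat n,m}(z)\le9Bp .$$

Lemma 4.1 with C = 9B, followed by (5), yields Prob(A_{z,m}) ≤ 27B(m+1)Prob(E_m). This implies (9). ◇

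## 5 Results

We count arithmetic operations, comparisons and draws of uniform random integers. All numbers involved have bit length polynomial in N and in the lengths of the rational inputs. The notation Õ hides powers of log N.

### 5.1 Calculating the p-value in any dimension

**Theorem 5.1** *Let W, B_1, …, B_k, n_max and p be given, and assume the uniform null distribution. Put*

$$Q=27B^3(B+1)(2\lceil\log_2B\rceil+1).$$

*(i) A deterministic algorithm computes a number U with pVal(p) ≤ U ≤ Q·pVal(p), using Õ(NB² + B⁷) operations.*

*(ii) For 0 < ε, δ < 1, a randomized algorithm returns a number between (1−ε)pVal(p) and (1+ε)pVal(p) with probability at least 1−δ, using*

$$\tilde O\big(B^4(N+B^3)\,\varepsilon^{-2}\log(2/\delta)\big)$$

*operations. In particular, the p-value has an FPRAS when k is part of the input.*

*(iii) If pVal(p) > 0, an exactly uniform ranking with mHG ≤ p can be generated in an expected Õ(B⁴(N+B³)) operations.*

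**Proof:** Tabulate κ_n(i), D_{n,m}(z) and Prob(T_m ≤ n), in Õ(NB²) operations. Build the graphs of Lemma 4.3, in Õ(k²B⁵) operations. Each value of n̂ is found by binary search in the suffix minima, over n, of D_{n,m}(z).

An active node v = (m, a, x) contributes

$$\frac{\operatorname{mass}(v)}{\binom Bm}\operatorname{Prob}\big(T_m\le\hat n(z,m,a)\big)\tag{10}$$

to Prob(A_{z,m}). We can therefore compute U = Σ_{z,m} Prob(A_{z,m}) exactly. There are B|Z| terms, so Theorem 4.4 proves (i). If U = 0, we return 0.

To sample uniformly from A_{z,m}, proceed as follows.

1. Choose an active node with first coordinate m, with probability proportional to (10).
2. Walk back to the root, choosing each incoming edge in proportion to the mass it carries. This selects a profile b ending at that node, with probability proportional to w(b).
3. Choose b_j sequences uniformly from each class j. Order them uniformly, and follow them by the other marked sequences in uniform order.
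4. Draw i from the law of M_{n̂} conditioned on M_{n̂} ≥ m. Choose uniformly i of the top n̂ ranks and B−i of the other ranks, and place the marked sequences there in the chosen order.
5. Place the unmarked sequences uniformly in the remaining ranks.

We now apply the estimator of [6]. A *trial* chooses (z, m) with probability Prob(A_{z,m})/U and samples a ranking from A_{z,m}. If its score exceeds p, the trial fails. Otherwise it succeeds with probability 1/h, where h is the number of events of the cover that contain the ranking.

A ranking contained in h events is drawn with probability h/(N!U). By Theorem 4.4, every ranking with mHG ≤ p has h ≥ 1, so it is drawn and accepted with probability 1/(N!U). Hence successful trials are uniform on the rejection region, and

$$\operatorname{Prob}(\text{success})=\operatorname{pVal}(p)/U\ge1/Q .$$

In one trial, generating the ranking takes Õ(N) operations. Testing its score requires only the tails at the ranks T_m, and takes O(B³). Finding h requires following B|Z| paths of length k, and takes Õ(B³).

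Perform ⌈3Qε^{−2}ln(2/δ)⌉ trials and return U times the fraction of successes. The Chernoff bound gives (ii). Repeating trials until the first success gives (iii). ◇

### 5.2 Controlling false positives over a motif space

A motif search applies many tests to the same ranking. Let a *test* consist of a labeling of the sequences, a value of n_max, a threshold p, and a fixed order in which the ranks are read. The test rejects if the resulting score is at most p.

**Theorem 5.2** *Suppose that L tests are listed explicitly, each with at most B marked sequences. Under the uniform null distribution, the probability that at least one test rejects can be estimated to relative error ε, with probability at least 1−δ, in O(L²) times the number of operations in Theorem 5.1(ii).*

**Proof:** A uniform ranking remains uniform when its ranks are read in a fixed order. Each test therefore has a cover as in Theorem 4.4. Let P be the probability that some test rejects. Each individual test rejects with probability at most P, so the probabilities of all events in all the covers sum to at most LQP.

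Run the trials above on the combined cover, failing when no test rejects. The success probability is at least 1/(LQ), and a trial costs O(L) times as much as before. ◇

Take one test for each motif, and set every threshold to the best observed score. Theorem 5.2 then estimates the p-value of the entire search over those motifs, including all dependencies between them. This is the single-step permutation adjustment of Westfall and Young [9], now with a relative error guarantee at every significance level.

The theorem also covers the two-ended variation of [1, Section 4.4], whose target sets combine a top segment with a bottom segment. For each 0 ≤ r ≤ N, use a test that reads the last r ranks from the bottom up and then the remaining ranks from the top down. The prefixes of these orders are exactly the required target sets.

### 5.3 Hardness of the exact p-value

An *Eulerian orientation* of a graph gives every vertex equal in-degree and out-degree. Mihail and Winkler proved that counting the Eulerian orientations of a given Eulerian graph is #P-complete [10]. We reduce from this problem. The use of several primes and Chinese remaindering follows Brightwell and Winkler [11].

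**Theorem 5.3** *Given an occurrence vector λ in {0, …, k}^N, with k part of the input and n_max = N, computing pVal(mHG(λ)) exactly is #P-hard under polynomial-time Turing reductions. This remains true when λ has at most √N nonzero entries.*

**Proof:** Let (V, E) be a connected graph with even degrees and s = |E| edges. Subdividing edges preserves the number EO of Eulerian orientations, so we may assume that s ≥ 2 and that there are no loops. Note that |V| ≤ s.

There will be one class for each of the k = 2s *half-edges* (v, e), where v is an endpoint of e. We carry out the following construction for each of the first s primes ℓ greater than 2s.

*Step 1: the class sizes.* Put η = 1/(200s³). By the prime number theorem, we can find P of polynomial size such that (P, 2P] contains at least 1200s⁴ℓ primes. Split this range into 600s³ equal intervals, and split each interval by residue modulo ℓ. Some part contains at least 2s primes.

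Assign distinct primes q_x from that part to the elements x of V ∪ E. They exceed ℓ, so we can choose 1 ≤ μ < ℓ such that all the numbers

$$B_{(v,e)}=\mu\,q_vq_e$$

are congruent to 1 modulo ℓ. If β is the smallest class size, then all class sizes lie in [β, (1+η)β]. Their sum B is polynomial in s and exceeds 10⁶s⁸.

For a set S of half-edges, write π(S) = ∏_{j∈S} B_j. Put

$$\tau=\mu^s\prod_v q_v^{\deg(v)/2}\prod_e q_e .$$

If |S| = s, then π(S)π(S^c) = τ². By unique factorization, such a set has π(S) = τ exactly when it contains one half-edge of every edge and half of the half-edges at every vertex. These sets are the Eulerian orientations, with S marking the heads. Pairing sets with their complements gives

$$K:=\big|\{S:\ |S|=s,\ \pi(S)\le\tau\}\big|=\tfrac12\Big(\tbinom{2s}{s}+\mathrm{EO}\Big).\tag{11}$$

The number W will be chosen in [B², 2B²]. Put N = W + B and

$$p=\tau\Big/\binom N{B-s}.$$

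*Step 2: reduction modulo ℓ.* Say that a prefix has *type* (t, d) if it contains t unmarked sequences and all but d of the marked ones. For 1 ≤ i ≤ B,

$$\binom Ni\Big/\binom N{i-1}\ge W/B\ge B .\tag{12}$$

A prefix of type (t, d) has tail at least $1/\binom N{B-d}$. Since τ ≤ B^s, inequality (12) shows that no prefix with d > 2s rejects.

Rejection therefore depends only on the set of marked ranks and on the labels y = (y_1, …, y_{2s}) of the last 2s marked sequences, read from the bottom. Let G(y) be the number of sets of marked ranks that lead to rejection, and let r_j be the number of occurrences of j in y. Writing (x)_r for the falling factorial, we have

$$\Phi:=\operatorname{pVal}(p)\binom NB(B)_{2s}=\sum_yG(y)\prod_j(B_j)_{r_j}.$$

The product is 0 modulo ℓ if some r_j ≥ 2, and is 1 modulo ℓ otherwise. Hence

$$\Phi\equiv\sum_{y\text{ a permutation of the labels}}G(y)\pmod\ell .\tag{13}$$

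*Step 3: the rejecting prefixes.* Let y be a permutation and put S_d = {y_1, …, y_d}. A prefix of type (t, d), with d ≤ 2s, has tail

$$H=\sum_{c=0}^d e_c(S_d)\binom W{t-d+c}\Big/\binom N{B-d+t},\tag{14}$$

where e_c(S_d) is the elementary symmetric polynomial of degree c in the sizes B_j, j ∈ S_d. There are four cases that we can decide at once.

(a) At type (0, s) the tail is $H^*=\pi(S_s)/\binom N{B-s}$. This prefix rejects exactly when π(S_s) ≤ τ. In all cases H* ≥ (1+η)^{−s}p > p/2.

(b) If s < d ≤ 2s, then $H\ge\pi(S_d)/\binom N{B-d}\ge BH^*>p$, by (12).

(c) If d = s and t ≥ 1, then H is at least its value at t = 1. The term c = s there equals H*·W(B−s+1)/(W+s), which is at least 2H*. Thus H > p.

(d) If d < s and t ≥ 10s, the prefix has length at least B+9s. Its tail is at least the probability that all marked sequences lie in the top B+9s ranks. Since B ≥ 81s²,

$$H\binom NB\ge\binom{B+9s}{9s}\ge\Big(\frac B{9s}\Big)^{9s}\ge B^{9s/2}.$$

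On the other hand, $p\binom NB\le B^sN^s\le B^{4s}$. Thus H > p.

The types with d < s and t < 10s remain. There are 10s² of them.

*Step 4: making the remaining types independent of y.* For each remaining type, let R(W) be the value of H/p obtained by replacing e_c(S_d) in (14) with $\binom dc\beta^c$. For every permutation y,

$$R(W)\le H/p\le(1+η)^sR(W).$$

The type never rejects if R > 1, and always rejects if R ≤ (1+η)^{−s}. In the remaining case, call it *ambiguous*.

Consider a nonzero term of R, and put t′ = t−d+c, so that 0 ≤ t′ < 10s. Increasing W, and hence N, by one multiplies this term by

$$\frac{1+c/(W+1-t')}{1+s/(W+1)}\le\frac{1+(s-\frac12)/(W+1)}{1+s/(W+1)}=1-\frac1{2(W+1+s)}\le1-\frac1{5B^2}.$$

The first inequality uses c ≤ s−1 and t′ ≤ (W+1)/(2s).

Thus R decreases with W, and each type is ambiguous for at most 1 + 5sηB² values of W. Altogether at most 10s² + B²/4 ≤ B²/2 values have an ambiguous type.

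Each type changes status at most twice. The range of W therefore splits into at most 20s²+1 intervals, on each of which every type has constant status. Some interval I has no ambiguous type and contains at least B²/(42s²) ≥ s+1 integers. We can find I by examining all values of W.

Let 𝓡 be the set of remaining types that reject on I. A set of marked ranks corresponds to a monotone path of types from (0, B) to (W, 0). Let G_0 count the paths that visit 𝓡, and let G_1 count those that visit (0, s) and avoid 𝓡. Both numbers are computable by two-dimensional path counting.

For W in I and a permutation y, the count G(y) equals G_0 + G_1 if π(S_s) ≤ τ, and equals G_0 otherwise. So (13) becomes

$$\Phi\equiv(2s)!\,G_0+(s!)^2\,G_1K\pmod\ell .\tag{15}$$

*Step 5: solving for K.* Classify the paths counted by G_1 according to the value of d when t first reaches 10s. This gives

$$G_1=\sum_{d=0}^s g_d\binom{W-10s+d}{d},$$

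where the integers g_d do not depend on W in I, and g_s = 1. Modulo ℓ, this is a polynomial in W of degree exactly s. Any s+1 consecutive integers are distinct modulo ℓ, so some W in I has G_1 ≢ 0. Fix such a W. Then (15) determines K modulo ℓ from pVal(p).

It remains to exhibit a vector with score p. Find one Eulerian orientation by following an Euler tour. Order the marked sequences so that y is a permutation and S_s is this orientation. Let λ consist of the first B−s marked sequences, then all W unmarked sequences, and then the last s marked ones.

By Steps 2 and 3, the prefix of type (0, s) has tail p and every other prefix has a larger tail. Hence mHG(λ) = p. Also B ≤ √N.

One query for each of the s primes determines K modulo their product, which exceeds 4^s ≥ K. Equation (11) then gives EO. ◇

### 5.4 Sequence length bias

A natural way to correct for length is to divide the sequences into strata of similar length. The *stratified null distribution* permutes each stratum uniformly and independently among the ranks it occupies. We keep the score (1), with n_max = N.

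**Theorem 5.4** *Given a ranked list of labeled sequences, a partition into strata and a rational p, it is NP-complete to decide whether Prob(mHG ≤ p) > 0 under the stratified null distribution. The numbers of classes and strata are part of the input. Consequently, this probability has no FPRAS unless NP = RP.*

**Proof:** A rejecting ranking is a certificate, so the problem is in NP. We reduce from the NP-complete problem of deciding whether a cubic graph has a bipartition with at most h uncut edges [12].

In an orientation of a cubic graph, call a vertex *mixed* if it is neither a source nor a sink. We claim that the least number of mixed vertices equals the least number of uncut edges.

Given a bipartition, set aside one endpoint of each uncut edge. The other vertices can be made sources on one side and sinks on the other. Conversely, given an orientation, split the vertices according to whether most of their edges point in or out. Every uncut edge is the unique minority edge at one of its endpoints, and that endpoint is mixed. This proves the claim.

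Let the graph have s edges. Create one marked sequence for each half-edge (v, e), with label v. Add W = 4s² unmarked sequences, which form one stratum and occupy ranks s+1, …, s+W. The two half-edges of the ith edge form a stratum occupying ranks i and s+W+i.

The top s sequences specify an orientation, and every orientation is possible. If it has t mixed vertices, then by (2) the tail at cutoff s is $3^t/\binom Ns$. This is at most $\binom{2s}s/\binom Ns<1/2$.

The score is attained at this cutoff. Before it, each step multiplies the tail by at most 3s/(N−s) < 1. Along the unmarked sequences, the tail does not decrease. For n > s+W, the tail is at least

$$\binom n{2s}\Big/\binom N{2s}\ge(1-s/W)^{2s}\ge\tfrac12 .$$

Thus the threshold $p=3^h/\binom Ns$ is reached with positive probability exactly when the required bipartition exists. An FPRAS would distinguish zero from a positive value. ◇

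### 5.5 Comparison to other methods

The exact algorithm of [1, 2] uses a grid with (W+1)∏(B_j+1) points. Theorem 5.1 replaces this product by a polynomial whose degree does not depend on k. Theorem 5.3 shows that such a bound is impossible for exact computation unless FP = #P.

Exact tests on categorical counts have been accelerated by branch and bound [13] and, recently, by the enumeration methods of Abraham [14]. These methods use statistics that can be accumulated one category at a time. For the general multinomial tests of [14], the exponent still grows with the number of categories.

Small permutation p-values are also estimated by multilevel splitting [15]. We know of no worst-case guarantee for that approach on the present score. Naiman and Priebe [16] apply importance sampling from a union of events to scan statistics whose individual events can be sampled directly.

The sampling estimator [6], rounding of an additive constraint followed by rejection sampling [17], and rounding of cumulative weights [8] are established tools. Lemma 4.2 is a form of exponential tilting. The new step in the algorithm is Lemma 4.1 and the resulting cover, which make these tools applicable to a multivariate tail.

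## 6 Discussion

### 6.1 The four questions and future challenges

Theorems 5.1 and 5.2 answer (q1) and (q2) for the uniform null distribution and explicitly listed motifs. Theorem 5.3 answers (q3). Theorem 5.4 addresses (q4) for stratified permutations. It also shows that a short union of events and an easily computed score do not by themselves guarantee an approximation algorithm.

Several problems remain open. Lemma 4.1 needs every cutoff up to n_max to be available, so our algorithm does not cover a single fixed cutoff or a sparse grid of cutoffs. Our deterministic bound is accurate only to within a polynomial factor. Theorem 5.4 leaves open the case of a bounded number of strata, as well as other models of length bias.

### 6.2 Concluding remarks

Our results are worst-case guarantees, and we have not implemented the algorithm. Its polynomial degree is high, and exact path counting remains the natural choice for two or three classes. The results do settle what is possible in polynomial time under the uniform null distribution. Exact p-values with unrestricted multiplicities are intractable unless FP = #P. The choice of cutoff, all multiplicities and the search over a listed motif space can nevertheless be accounted for together, to any prescribed relative accuracy.

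## 7 Appendix I - Supplementary material

### 7.1 Closed-form bounds in higher dimensions

The following bound reduces to the bound Bp of [1] when k = 1. Its second part shows that no polynomial multiple of p bounds the p-value in all dimensions.

**Theorem 7.1** *Under the uniform null distribution,*

$$\operatorname{pVal}(p)\le\Big(\prod_j(B_j+1)-1\Big)p .$$

*If every B_j = 1, B is even, n_max ≥ B/2 and $p=1/\binom N{B/2}$, then pVal(p) ≥ 2^B p/(B+1).*

**Proof:** For a feasible profile, u_{ν(b)}(b) ≤ H_{ν(b)}(b) ≤ p. There are ∏(B_j+1) − 1 nonzero profiles, so (4) and (5) give the first bound.

In the second setting, (2) shows that a ranking rejects whenever its top B/2 sequences are all marked. This has probability $\binom B{B/2}p\ge2^Bp/(B+1)$. ◇
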